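# Fisher Information in Transformation Models: Commutators, Densities and $L_2$-Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel (2010, Theorem 4.4) states that, in a model generated by diffeomorphisms, finite variational Fisher information forces a Lebesgue density wherever the parameter moves the observation. We show that this fails without a further hypothesis, and we prove a replacement for all models with locally Lipschitz velocity fields. It characterizes finite information for every central distribution. It also bounds the dimension of that distribution from below by the rank of all those iterated commutators of the fields which exist at a point. The Lipschitz hypothesis cannot be relaxed to any Hölder condition, and for analytic models the resulting criterion for densities is necessary as well as sufficient.

We then determine when finite information is equivalent to $L_2$-differentiability. In a smooth model whose commutators span, the equivalence holds for all compactly supported central distributions if and only if a parameter increment $h$ moves points by a control distance $O(|h|)$. This is automatic exactly when the fields and their first commutators already span.

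## 1 Introduction

### 1.1 Motivation

Huber (1981, Theorem 4.2) defines Fisher information of location as a supremum over test functions, and deduces the existence and regularity of a density from its finiteness. Ruckdeschel and Rieder (2010) do the same for scale. Ruckdeschel (2010), cited below as [R], proposes an extension to general families of diffeomorphisms of $\mathbb R^k$. For affine location and scale, he also obtains equivalence with $L_2$-differentiability.

In these affine models, the parameter can move an informative observation in every direction. A general model offers fewer directions, and two questions arise. Which regularity does finite information impose in the remaining directions? Is that regularity enough for $L_2$-differentiability, and hence for local asymptotic normality (LAN)?

Both answers involve commutators. They are given in Theorems 4.2 and 6.2.

### 1.2 Organization of the Paper

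Sections 2 and 3 contain the setup and the examples. Section 4 states the main theorem and compares it with earlier work. Section 5 applies it to the examples and gives the counterexample to [R, Theorem 4.4]. Section 6 treats $L_2$-differentiability. Analytic tools are collected in Appendix A, and the proofs are in Appendix B.

## 2 Setup

### 2.1 Notation

We write $\lambda^k$ for Lebesgue measure, $\mathcal H^r$ for Hausdorff measure, $T(\mu)$ for an image measure, and $\|\mu\|$ for total variation. A vector field $X$ acts on functions by $X\varphi=X\cdot\nabla\varphi$. Absolute continuity is abbreviated a.c.

A measure is *$r$-rectifiable* if it is a.c. with respect to $\mathcal H^r$ and is carried by countably many Lipschitz images of subsets of $\mathbb R^r$. An *$r$-mixture* is a measure $\int\mu_\omega\,\pi(d\omega)$ with $r$-rectifiable components $\mu_\omega$. An $r$-mixture is a.c. with respect to $\mathcal H^r$, and remains an $r$-mixture when multiplied by a density.

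### 2.2 Model Definition

Let $\Theta\subset\mathbb R^p$ be open. For $\vartheta\in\Theta$, let $\tau_\vartheta$ be a $C^1$ diffeomorphism of $\mathbb R^k$ with inverse $\iota_\vartheta$. An arbitrary probability $F$ on $\mathbb R^k$ generates the model $P_\vartheta=\tau_\vartheta(F)$. We fix $\theta\in\Theta$ and put
$$P=P_\theta,\qquad T_h=\tau_{\theta+h}\circ\iota_\theta,\qquad\text{so that } P_{\theta+h}=T_h(P).$$

### 2.3 Assumptions

Our standing assumption is the following.

**(L)** For each $x$, the map $\vartheta\mapsto\iota_\vartheta(x)$ is differentiable at $\theta$, and $D=(\partial_x\iota_\theta)^{-1}\partial_\theta\iota_\theta$ is locally Lipschitz in $x$.

In [R], $D$ is $C^1$, and identifiability, moment conditions and (for $k>1$) second derivatives of $\iota_\theta$ are also required.

The columns $X_1,\dots,X_p$ of $-D$ are the *velocity fields*. For a jointly $C^1$ family, $X_j=\partial_{h_j}T_h|_{h=0}$. Let $\phi^j_t$ be the local flow of $X_j$, and put $X_a=\sum_ja_jX_j$ and $K=\{D=0\}$.

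Let $Y$ be a vector field defined on some subset of $\mathbb R^k$. At a point $x$ of its domain, set
$$[X_j,Y](x)=\operatorname*{ap\,lim}_{s\downarrow0}\Big(\frac{Y(\phi^j_sx)-Y(x)}s-\frac{X_j(x+sY(x))-X_j(x)}s\Big),\tag{2.1}$$
provided the limit exists. Here "ap lim" is a limit along a measurable set of $s$ which has right density one at $0$ and on which the expression is defined. For $C^1$ fields, (2.1) is the usual commutator.

A *bracket of length* $|Z|=n\ge1$ is a field $Z=[X_{j_1},[X_{j_2},\dots,X_{j_n}]\dots]$, on the set where it is defined. Put
$$L(x)=\operatorname{span}\{Z(x): Z\text{ a bracket defined at }x\},\qquad H=\{x:L(x)=\mathbb R^k\}.$$

## 3 Examples

In the first four examples, $\theta=0$.

**Example 3.1 (correlation).** This is [R, Example 3.5] with unit scales:
$$\tau_\vartheta(x)=\big(\sqrt{1-\vartheta^2}\,x_1+\vartheta x_2,\;x_2\big).$$
Here $X_1=x_2\partial_1$, $K=\{x_2=0\}$ and $H=\emptyset$.

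**Example 3.2 (two parameters in three dimensions).** Let $b\in C^1(\mathbb R)$ with $b'\ne0$ a.e., and
$$\tau_\vartheta(x)=\big(x_1+\vartheta_1,\;x_2+\vartheta_2,\;x_3+\vartheta_2b(x_1)\big).$$
Then $X_1=\partial_1$, $X_2=\partial_2+b(x_1)\partial_3$ and $[X_1,X_2]=b'(x_1)\partial_3$.

**Example 3.3 (a Hölder model).** By Balogh (2003), there is a function $f$ on $\mathbb R^2$, of class $C^{1,\alpha}$ for every $\alpha<1$, such that $\nabla f(y)=(-y_2,y_1)$ on a set $E$ of positive area. Let
$$\tau_\vartheta(y,z)=\big(y+\vartheta,\;z+f(y+\vartheta)-f(y)\big),\qquad (y,z)\in\mathbb R^2\times\mathbb R.$$
The fields $X_j=\partial_j+(\partial_jf)\partial_z$ are Hölder of every exponent below one, and have flows $\tau_{te_j}$. This is our only example violating (L).

**Example 3.4 (a polynomial model).** For integers $n\ge1$, $m\ge2$ and $l\ge0$, let
$$\tau_\vartheta(x)=\big(x_1+\vartheta_1,\;x_2+\vartheta_2x_1^n+\vartheta_1^mx_1^l\big).$$
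Then $X_1=\partial_1$, $X_2=x_1^n\partial_2$ and $H=\mathbb R^2$.

**Example 3.5 (submodels of a group action).** Let a Lie group $G$ act smoothly on $\mathbb R^k$. Let $g:\Theta\to G$ be $C^2$, and $\tau_\vartheta(x)=g(\vartheta)x$. Then $\phi^j_t$ is the action of $e^{t\xi_j}$, where
$$\xi_j=\partial_{h_j}\big(g(\theta+h)g(\theta)^{-1}\big)\big|_{h=0}.$$
We call this a *full group model* if the $\xi_j$ span the Lie algebra of $G$.

## 4 Main Theorem

We use Huber's class of compactly supported test functions, taken to be smooth.

**Definition 4.1.** For $a\in\mathbb R^p$, let
$$\mathcal I_\theta(F;a)=\sup\Big\{\frac{(\int X_a\varphi\,dP)^2}{\int\varphi^2\,dP}\;:\;\varphi\in C_c^\infty(\mathbb R^k),\ \int\varphi^2dP>0\Big\}.$$
The information is *finite* if $\sup_{|a|=1}\mathcal I_\theta(F;a)<\infty$.

A *flow box* of $X_j$ is an open set with bi-Lipschitz coordinates $(t,z)\mapsto\phi^j_t(z)$, where $t$ ranges over an open interval and $z$ over an open piece of a hyperplane. Flow boxes cover $\{X_j\ne0\}$ (Calcaterra and Boldt, 2008). For locally integrable $u$, define the distributions
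$$X_ju=\operatorname{div}(uX_j)-u\operatorname{div}X_j,\qquad \mathcal X_ju=X_ju+\tfrac12u\operatorname{div}X_j.$$

**Theorem 4.2.** *Assume (L), and let $F$ be arbitrary.*

**(A)** *The following are equivalent.*

- *(i) The information is finite.*
- *(ii) For each $j$ there is $\Lambda_j\in L_2(P)$, vanishing on $\{X_j=0\}$, with the following property. In every flow box of $X_j$, the conditional distribution of $t$ given $z$ under $P$ has, for almost every $z$, an a.c. density $q_z$, and $q_z'=-\Lambda_jq_z$.*

*In this case $\mathcal I_\theta(F;a)=\int(a^\top\Lambda)^2dP$.*

**(B)** *If the information is finite, there are disjoint Borel sets $S_0,\dots,S_k$, together of full $P$-measure, such that*
$$P|_{S_r}\text{ is an $r$-mixture},\qquad \dim L(x)\le r\quad\text{for all }x\in S_r.$$
*All the commutators $[X_i,X_j]$ exist on these sets. In particular, $P$ vanishes on every $\mathcal H^r$-null Borel set on which $\dim L\ge r$.*

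**(C)** *Suppose that $P$-almost every point lies in $H\cup K$, as is the case for all $F$ if $H=K^c$. Then (i) and (ii) are also equivalent to:*

- *(iii) On $K^c$, $P$ has a Lebesgue density $u^2$, with $u\ge0$ and $\mathcal X_ju\in L_2(K^c,\lambda^k)$ for every $j$.*

*In this case $\Lambda_j=-2\mathcal X_ju/u$ on $K^c$, and $\mathcal I_\theta(F;a)=4\int_{K^c}(\sum_ja_j\mathcal X_ju)^2\,d\lambda^k$.*

**Corollary 4.3.** *Let the $X_j$ be real analytic, or let the model be a full group model. For every $x_0$, some $P$ of finite information is carried by an arbitrarily small submanifold through $x_0$ of dimension $\dim L(x_0)$. Consequently, finite information forces a Lebesgue density on an open set $U$, for every $F$, if and only if $U\subset H$.*

For these models, the density assertion of [R, Theorem 4.4] is therefore true precisely when $H=K^c$.

**Remark 4.4.**

(a) The definition in [R] has more test functions and an additional term $\varphi V_a$. For a $C^2$ family, $V=0$ by Jacobi's formula and the Piola identity. Finiteness in the sense of [R] then implies (i). If $|X_j|/(1+|x|)\in L_1(P)$ for all $j$, as in all examples of [R], a cutoff shows that our supremum is unchanged when all bounded $C^1$ functions with $X_a\varphi\in L_1(P)$ are admitted.

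(b) Part (A) applies Huber's theorem along flow lines, a standard technique for differentiable measures (Bogachev, 2010). The new ingredient is (B), which supplies the density in (C).

(c) The closest results to (B) come from geometric measure theory.

- Where the $X_j$ themselves span, a density follows from De Philippis and Rindler (2016), even for rough fields.
- Alberti, Massaccesi and Stepanov (2019) obtain Hausdorff bounds for normal currents from the *first* commutators of $C^1$ fields. Their Sections 1.10 and 1.14 raise the questions of higher commutators and of lower regularity in that setting.
- For $C^\infty$ fields with $H=\mathbb R^k$, a density follows from classical subelliptic theory (Hörmander, 1967; Rothschild and Stein, 1976). Finer theorems on Carnot groups are due to De Philippis et al. (2022, 2026).

Part (B) allows brackets of every length for fields that are merely Lipschitz. The brackets need not be continuous or bounded, nor be defined on an open set. Moreover, its proof uses only continuity of $P$ in total variation along the flows (Proposition B.3).

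(d) Maximizing the rank of a composition of flows is an idea from orbit theory (Sussmann, 1973). Rampazzo and Sussmann (2007) study a different, set-valued commutator of Lipschitz fields.

(e) For $C^\infty$ fields, $U\subset H$ is sufficient but not necessary. For $X_1=\partial_1$ and $X_2=e^{-1/x_1^2}\partial_2$, the line $H^c=\{x_1=0\}$ is $P$-null by (ii), so a density is forced everywhere. We do not claim a necessary and sufficient condition for densities beyond Corollary 4.3.

## 5 Fisher Information in Examples

**Example 5.1 (correlation).** In Example 3.1, take $F=\mathcal N(0,1)\otimes\frac12(\delta_{-1}+\delta_1)$. For every bounded $C^1$ function with bounded gradient,
$$\int x_2\,\partial_1\varphi\,dF=\int x_1x_2\,\varphi\,dF.$$
The information thus equals $1$, both in our sense and in that of [R]. The parameter is the correlation, so it is identifiable, and the other assumptions of [R] hold too. Yet $F$ is singular and is carried by $K^c$. This contradicts the implication (i) ⇒ (ii)(a) of [R, Theorem 4.4].

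The proof there assumes that each functional $\varphi\mapsto\int D_{a;i}\,\partial_i\varphi\,dP$ is bounded on $L_2(P)$. Finite information bounds only their sum over $i$.

**Example 5.2 (two parameters in three dimensions).** In Example 3.2, condition (ii) for $X_1$ gives $P\{b'(x_1)=0\}=0$. Hence the information is finite if and only if $F=u^2\lambda^3$, with $u\ge0$ and with $\partial_1u$ and $\partial_2u+b\,\partial_3u$ in $L_2$. A density is forced although $D$ has rank two everywhere.

**Example 5.3 (sharpness of (L)).** In Example 3.3, let $F$ be the image of $\mathcal N(0,I_2)$ under $y\mapsto(y,f(y))$. This is a normal location model placed on a surface, so $\mathcal I_0(F;a)=|a|^2$.

Almost every $y\in E$ is a density point of $E$ along both coordinate lines. At such points, (2.1) gives $[X_1,X_2]=2\partial_z$. So the singular measure $F$ gives positive mass to $H$. Part (B) therefore fails for fields that are Hölder of every exponent below one.

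## 6 Consequences for the LAN Approach

We use the Hilbert space of symbols $g\sqrt\mu$, where $g\in L_2(\mu)$, with inner product $\int gg'\sqrt{d\mu\,d\mu'}$. The model is *$L_2$-differentiable* at $\theta$ if, for some $\Lambda\in L_2(P)^p$,
$$\sqrt{P_{\theta+h}}=\sqrt P+\tfrac12h^\top\Lambda\sqrt P+o(|h|).$$
This implies LAN for i.i.d. observations (Le Cam, 1986).

**Proposition 6.1.** *In Example 3.5, suppose that the $\xi_j$ and the $[\xi_i,\xi_j]$ span the Lie algebra of $G$. Then, for every $F$, finite information at $\theta$ is equivalent to $L_2$-differentiability at $\theta$.*

This covers every full group model, transitive or not. It also contains [R, Proposition 6.1]. Indeed, the scale directions there form a conjugate of the space of symmetric matrices, and commutators of symmetric matrices span the antisymmetric ones. The proof combines the argument of Hájek (1972) with the usual one for differentiable vectors of a unitary representation.

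Now let $(\vartheta,x)\mapsto\tau_\vartheta(x)$ be $C^\infty$, with no group structure, and let $H=\mathbb R^k$. The *control distance* $d(x,y)$ is the infimum of those $r$ for which some a.c. curve $\gamma:[0,1]\to\mathbb R^k$ from $x$ to $y$ satisfies $\gamma'=\sum_jb_jX_j(\gamma)$ with measurable $|b_j|\le r$. For $|a|=1$, put
$$Y_{a,s}=(\partial_sT_{sa})\circ T_{sa}^{-1}.$$

**Theorem 6.2.** *For a $C^\infty$ family with $H=\mathbb R^k$, the following are equivalent.*

- *(a) For every compactly supported $F$, finite information at $\theta$ is equivalent to $L_2$-differentiability at $\theta$.*
- *(b) For every compact $C$, $\ \sup_{x\in C}d(x,T_hx)=O(|h|)$ as $h\to0$.*
- *(c) For every compact $C$ there are $n$ and $c$ such that, for all sufficiently small $r>0$ and all $x\in C$, $|a|=1$ and $0\le s\le r$,*
$$rY_{a,s}(x)=\sum_{|Z|\le n}b_Z\,r^{|Z|}Z(x)\qquad\text{for some numbers }|b_Z|\le c.$$

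**Corollary 6.3.** *In this setting, (a) holds if the $X_j$ and $[X_i,X_j]$ span at every point. If instead a vector $e$ lies outside their span at some point, then (a) fails for at least one of the families $\tau_\vartheta$ and $\tau_\vartheta+|\vartheta-\theta|^2e$. These two families have the same information at $\theta$ for every $F$.*

**Example 6.4.** In Example 3.4, the brackets of length $i+1\ge2$ are constant multiples of $x_1^{n-i}\partial_2$, with a nonzero one for each $i\le n$. So (c) says that the second component of $Y_{a,s}$ is $O((|x_1|+r)^n)$. That component equals
$$a_2(x_1-sa_1)^n+m\,s^{m-1}a_1^m(x_1-sa_1)^l.$$
Hence (a) holds if and only if $m+l>n$. For $n=m=2$ and $l=0$, there is therefore a compactly supported Lebesgue density of finite information whose model is not $L_2$-differentiable at $0$.

**Remark 6.5.** Translation estimates along commutators go back to Hörmander (1967), and the sufficiency of (b) is of that kind. The harder part of Theorem 6.2 is necessity, including at points where the ranks of the brackets jump. Its proof combines Jacobian bounds with Bézout's theorem, a device familiar from Christ (1998); compare Tao and Wright (2003).

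## Appendix A: Generalized Derivatives and Control Balls

Throughout, $\rho_\varepsilon$ is a standard mollifier supported in the ball of radius $\varepsilon$.

### A.1 Lipschitz Vector Fields

Let $X$ be locally Lipschitz on an open set. We use *Friedrichs' lemma* (DiPerna and Lions, 1989, Lemma II.1): if $v$ and $Xv$ belong to $L_{q,\mathrm{loc}}$, with $q\in\{1,2\}$, then $X(v*\rho_\varepsilon)\to Xv$ in $L_{q,\mathrm{loc}}$. It has the following consequences.

- $X\beta(v)=\beta'(v)Xv$ for $\beta\in C^1$ with bounded derivative.
- By approximation of $\beta$, $|Xv^\pm|\le|Xv|$.
- If $q=2$, then $X(v^2)=2vXv$.

**Lemma A.1.** *Let $X$ be locally Lipschitz on $\mathbb R^k$ and vanish on a closed set $N$. There are smooth $\chi_\varepsilon$ with values in $[0,1]$, equal to $1$ near $N$, such that $\chi_\varepsilon\to1_N$ and $X\chi_\varepsilon\to0$, pointwise and locally boundedly.*

*Proof.* Convolve the indicator of the $2\varepsilon$-neighbourhood of $N$ with $\rho_\varepsilon$. The gradient is $O(1/\varepsilon)$ and vanishes unless $\varepsilon\le\operatorname{dist}(x,N)\le3\varepsilon$. On that set $|X|=O(\varepsilon)$, locally uniformly. ∎

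### A.2 Control Balls

Let the $X_j$ be $C^\infty$ with $H=\mathbb R^k$. Write $B(x,r)$ for the open $d$-ball and $|B(x,r)|$ for its volume. Fix a compact set $C$, and fix $n$ such that the brackets of length at most $n$ span near $C$. For a $k$-tuple $I=(Z_1,\dots,Z_k)$ of such brackets, put
$$\Delta_I(x,r)=\big|\det\big(r^{|Z_1|}Z_1(x),\dots,r^{|Z_k|}Z_k(x)\big)\big|.$$
The distance $d$ induces the Euclidean topology. The following hold with uniform constants, for $x\in C$ and small $r$.

**(N1)** $|B(x,r)|\asymp\max_I\Delta_I(x,r)$. In particular $|B(x,2r)|\le c|B(x,r)|$, and $|B(x,r)|\ge r^\nu$ for some positive integer $\nu$.

**(N2)** If $\gamma(0)=x$ and $\gamma'=\sum_{|Z|\le n}b_Zr^{|Z|}Z(\gamma)$ on $[0,1]$, with measurable $|b_Z|\le1$, then $d(x,\gamma(1))\le cr$.

**(N3)** There is a fixed $\eta>0$ such that, if $I$ attains the maximum in (N1), the map
$$w\mapsto\exp\Big(\sum_iw_i(\eta r)^{|Z_i|}Z_i\Big)x$$
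takes $(-1,1)^k$ injectively into $B(x,r)$, with absolute Jacobian comparable to $|B(x,r)|$.

**(N4)** For $v\in C_c^\infty$ there is $g\ge0$ with $\|g\|_{L_2(C)}\le c\sum_j\|X_jv\|_2$, such that
$$|v(x)-v(y)|\le d(x,y)\,(g(x)+g(y))$$
for all $x,y\in C$ with $d(x,y)$ below a fixed threshold.

**(N5)** If $v$ is $1$-Lipschitz for $d$, then the distributions $X_jv$ are functions bounded by $1$.

Facts (N1)–(N3) are from Nagel, Stein and Wainger (1985, Theorems 1, 4 and 7). Fact (N4) is the pointwise form of Jerison's (1986) Poincaré inequality, with $g$ a multiple of the maximal function of $\sum_j|X_jv|$; see Hajłasz and Koskela (2000, Theorem 3.2 and Section 11). For (N5), see Garofalo and Nhieu (1998).

## Appendix B: Proofs

### B.1 Preparations

**Lemma B.1.** *The information is finite if and only if there are $\Lambda_j\in L_2(P)$ with*
$$\int X_j\varphi\,dP=\int\varphi\Lambda_j\,dP\qquad(\varphi\in C_c^\infty,\ j=1,\dots,p).\tag{B.1}$$
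*Then $\mathcal I_\theta(F;a)=\int(a^\top\Lambda)^2dP$. Moreover, (B.1) extends to every compactly supported Lipschitz $\varphi$ for which $X_j\varphi:=\partial_t(\varphi\circ\phi^j_t)|_{t=0}$ exists and is continuous.*

*Proof.* Let the information be finite. If $\varphi=0$ $P$-a.e., test with $\psi+t\varphi$, where $\int\psi^2dP>0$, and let $t\to\infty$. This gives $\int X_j\varphi\,dP=0$. So the left side of (B.1) is a well-defined bounded functional on a dense subspace of $L_2(P)$, and Riesz' theorem applies. The converse and the formula follow from Cauchy–Schwarz and density.

For the extension, the continuous function $g=X_j\varphi$ equals $X_j\cdot\nabla\varphi$ Lebesgue-a.e. Since $X_j$ is locally Lipschitz,
$$\sup|X_j(\varphi*\rho_\varepsilon)-g*\rho_\varepsilon|=O(\varepsilon).$$
We may therefore pass to the limit in (B.1) by uniform convergence. ∎

A homeomorphism $T$ acts unitarily on the Hilbert space of Section 6, by $U_T(g\sqrt\mu)=(g\circ T^{-1})\sqrt{T(\mu)}$.

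**Lemma B.2.** *Let $X$ be locally Lipschitz with a global flow $\phi_t$, and let (B.1) hold for $X$ and some $\Lambda\in L_2(P)$. Then:*

1. *$\|\phi_t(P)-P\|\le|t|\int|\Lambda|\,dP$;*
2. *$t\mapsto U_{\phi_t}(g\sqrt P)$ is continuous for each $g\in L_2(P)$;*
3. *$U_{\phi_t}\sqrt P=\sqrt P+\frac t2\Lambda\sqrt P+o(t)$.*

*Proof.* Apply the extended (B.1) to $\varphi\circ\phi_s$ and integrate in $s$. This gives
$$\phi_t(P)-P=\int_0^t\phi_s(\Lambda P)\,ds,\tag{B.2}$$
and 1 follows. Assertion 2 follows from 1 for bounded continuous $g$, and then for all $g$ by unitarity.

By 1, the measure $m=\int\phi_s(P)e^{-|s|}ds$ dominates every $\phi_t(P)$. Take jointly measurable densities $f_t$, and put $\Lambda_s=\Lambda\circ\phi_{-s}$. By (B.2) and Fubini, we may choose the versions so that $f_t=f_0+\int_0^t\Lambda_sf_s\,ds$ for all $t$, $m$-a.e. Apply the chain rule to $\sqrt{f_t+\varepsilon}$ and let $\varepsilon\downarrow0$. Since $\int\Lambda_s^2f_s\,dm=\int\Lambda^2dP$, dominated convergence gives
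$$\sqrt{f_t}-\sqrt{f_0}=\tfrac12\int_0^t\Lambda_s\sqrt{f_s}\,ds.$$
The integrand is continuous in $L_2(m)$ by 2. This proves 3. ∎

### B.2 Continuity Along Flows and Commutators

**Proposition B.3.** *Let $X_1,\dots,X_p$ be bounded and Lipschitz. Let $P$ be a probability with $\|\phi^j_s(P)-P\|\to0$ as $s\to0$, for each $j$. Then the conclusions of Theorem 4.2(B) hold.*

*Proof.* **Step 1: the largest rank seen by $P$.** For a word $w=(j_1,\dots,j_n)$, with $n\ge0$, put
$$\Phi_w(t,x)=\phi^{j_n}_{t_n}\circ\dots\circ\phi^{j_1}_{t_1}(x),\qquad m_w=\lambda^n\otimes P\ \text{ on }(0,1)^n\times\mathbb R^k.$$
By Rademacher's theorem and Fubini, the differential $A_w=\partial_t\Phi_w$ exists $m_w$-a.e. For the empty word it has rank $0$. Choose summable weights $c_w>0$, and set
$$Q_r=\sum_wc_w\,\Phi_w\big(m_w|_{\{\operatorname{rank}A_w=r\}}\big).$$

The measure $Q_r$ is an $r$-mixture. To see this, split $\{\operatorname{rank}A_w=r\}$ according to the first $r$-tuple of independent columns. Freeze $x$ and the other $n-r$ times. What remains is a Lipschitz map of $r$ variables, restricted to a set where its $r$-dimensional Jacobian is positive. By the area formula, it takes Lebesgue measure on that set to an $r$-rectifiable measure.

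Write $Q_r=q_rP+Q_r^\perp$ with $Q_r^\perp\perp P$. The empty word shows that $q_0>0$ $P$-a.e. Take a Borel set $S$ of full $P$-measure on which $q_0>0$ and which is null for every $Q_r^\perp$. Partition it into the sets
$$E_r=\{y\in S:\ q_r(y)>0,\ q_{r'}(y)=0\text{ for all }r'>r\}.$$
Then
$$P\text{ and }Q_r\text{ are equivalent on }E_r,\qquad Q_{r'}(E_r)=0\quad(r'>r).\tag{B.3}$$
Fix $r$, and let $G_w=\{\Phi_w\in E_r,\ \operatorname{rank}A_w=r\}$.

**Claim.** *For every bracket $Y$ and word $w$, at $m_w$-almost every point of $G_w$, either $Y(\Phi_w)$ is undefined or it belongs to $\operatorname{im}A_w$.*

In Steps 2–4, fix $w$ and $j$. Abbreviate $y=\Phi_w(t,x)$, $y_s=\phi^j_s(y)$ and $A=A_w(t,x)$.

**Step 2: short moves stay in $E_r$.** For continuous $g$ with $0\le g\le1$,
$$\int|1_{E_r}\circ\phi^j_s-1_{E_r}|\,dP\le2\int|1_{E_r}-g|\,dP+\|\phi^j_s(P)-P\|+\int|g\circ\phi^j_s-g|\,dP.$$
So the left side tends to $0$ with $s$. Averaging in $s$ and passing to a subsequence, we find $\varepsilon_l\downarrow0$ such that
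$$\varepsilon_l^{-1}\lambda^1\{s\in(0,\varepsilon_l):y_s\in E_r\}\to1\tag{B.4}$$
for $P$-a.e. $y\in E_r$. By (B.3), this also holds at $m_w$-a.e. point of $G_w$.

**Step 3: linearization in the mean.** The functions
$$\Gamma_s=\frac{\phi^j_s\circ\Phi_w-\Phi_w}s=\frac1s\int_0^sX_j\circ\phi^j_\sigma\circ\Phi_w\,d\sigma,\qquad0<s<1,$$
are uniformly Lipschitz in $t$, and converge uniformly to $X_j\circ\Phi_w$ as $s\downarrow0$. Hence the matrices $B_s=\partial_t\Gamma_s$ are uniformly bounded. Integration by parts in $t$ shows that they converge weakly in $L_2(m_w)$ to $B=\partial_t(X_j\circ\Phi_w)$.

The averages $\bar B_l=\varepsilon_l^{-1}\int_0^{\varepsilon_l}B_s\,ds$ have the same weak limit. By Mazur's lemma and passage to a subsequence, there are finite convex combinations $\tilde B_l$ of $\bar B_l,\bar B_{l+1},\dots$ with
$$\tilde B_l\to B\qquad m_w\text{-a.e.}\tag{B.5}$$
Also, wherever $A$ and $B$ exist, $\Phi_w(t+sc,x)=y+sAc+o(s)$ for every $c\in\mathbb R^n$. As $X_j$ is Lipschitz, it follows that
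$$\frac{X_j(y+sAc)-X_j(y)}s\to Bc.\tag{B.6}$$

**Step 4: proof of the Claim.** Let $w'=(w,j)$. Almost everywhere,
$$A_{w'}(t,s,x)=\big(A+sB_s\ \big|\ X_j(y_s)\big).$$
Fix $(t,x)\in G_w$ outside a suitable null set. By (B.3) and Fubini, this matrix has rank at most $r$ for almost every $s$ with $y_s\in E_r$.

On the $r$-dimensional space $W=(\ker A)^\perp$, the maps $A+sB_s$ are uniformly bounded below for small $s$. Therefore, for almost every small $s$ with $y_s\in E_r$,
$$(t,s,x)\in G_{w'},\qquad\operatorname{im}A_{w'}(t,s,x)=(A+sB_s)W.\tag{B.7}$$
In particular $X_j(y_s)=(A+sB_s)c_s$ with bounded $c_s\in W$. By (B.4) we can let $s\downarrow0$ through such values, and we obtain $X_j(y)\in\operatorname{im}A$. This proves the Claim for brackets of length one and all words.

Now assume the Claim for $Y$ and all words, and suppose that $[X_j,Y](y)$ is defined. The Claim for $w$ gives $Y(y)=Ac$ with $c\in W$. The Claim for $w'$, Fubini and (B.7) give
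$$Y(y_s)=(A+sB_s)c_s,\qquad c_s\in W,$$
for almost every small $s$ such that $y_s\in E_r$ and $Y(y_s)$ is defined.

By (B.4), this identity holds on a measurable set $J$ whose relative measure in $(0,\varepsilon_l)$ tends to $1$, and along which the limit (2.1) is attained. By (B.6), along $J$,
$$\frac{Y(y_s)-Y(y)}s\to[X_j,Y](y)+Bc.$$
In particular $Y(y_s)\to Y(y)$, so $c_s\to c$.

Let $\xi$ be orthogonal to $\operatorname{im}A$. Then $\xi^\top(Y(y_s)-Y(y))/s=\xi^\top B_sc_s$. Consequently
$$\xi^\top B_sc\to\xi^\top[X_j,Y](y)+\xi^\top Bc\qquad(s\downarrow0,\ s\in J).$$
Since $B_s$ is bounded, $\xi^\top\bar B_lc$ has the same limit, and so has $\xi^\top\tilde B_lc$. Comparison with (B.5) gives $\xi^\top[X_j,Y](y)=0$. The Claim follows by induction on the length.

**Step 5: conclusion.** There are countably many brackets. Choose a $\sigma$-compact set $G_w'\subset G_w$ of full measure in $G_w$, on which the Claim holds for all brackets and (B.6) holds for all $j$. Put $S_r=\bigcup_w\Phi_w(G_w')$.

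This is a Borel subset of $E_r$, and $\dim L\le r$ on it. Since $Q_r(E_r\setminus S_r)=0$, (B.3) shows that $P(E_r\setminus S_r)=0$ and that $P|_{S_r}$ is an $r$-mixture.

Finally, at $y\in S_r$, each $X_j$ has a derivative in each direction $X_i(y)$, by the Claim and (B.6). Since $\phi^i_sy=y+sX_i(y)+o(s)$ and the fields are Lipschitz, all first commutators exist at $y$. ∎

### B.3 Proof of the Main Theorem

**Part (A).** By Lemma B.1, it suffices to compare (ii) with (B.1).

Assume (B.1). Test with $\varphi\chi_\varepsilon$, where $\chi_\varepsilon$ comes from Lemma A.1 for $N=\{X_j=0\}$. In the limit, $\int_N\varphi\Lambda_j\,dP=0$ for all $\varphi$, so we may take $\Lambda_j=0$ on $N$.

In a flow box, test with $\alpha(t)\beta(z)$, where $\alpha$ and $\beta$ are smooth with compact support. Lemma B.1 permits this. Let $P_z$ be the conditional distributions, and let $\alpha$ run through a countable $C^1$-dense family. For almost every $z$ we obtain
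$$\int\alpha'\,dP_z=\int\alpha\Lambda_j\,dP_z\qquad\text{for all }\alpha.$$
Thus the distributional derivative of $P_z$ is the finite measure $-\Lambda_jP_z$, and so $P_z$ has a density $q_z$ of bounded variation. Its derivative is then the integrable function $-\Lambda_jq_z$. This is (ii).

Conversely, assume (ii). Integration by parts in $t$ and a partition of unity give (B.1) for $\varphi$ supported in $\{X_j\ne0\}$. For general $\varphi$, apply this to $\varphi(1-\chi_\varepsilon)$ and let $\varepsilon\downarrow0$.

**Part (B).** Let $\zeta\in C_c^\infty$ equal $1$ on the open ball of radius $n$. The fields $\zeta X_j$ are bounded and Lipschitz, and have the same brackets as the $X_j$ in that ball. They satisfy (B.1) with $\zeta\Lambda_j-X_j\zeta$ in place of $\Lambda_j$.

By Lemma B.2, Proposition B.3 applies to these fields. Intersect the resulting sets with $\{n-1\le|x|<n\}$, and take the union over $n$.

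**Part (C).** Assume (i). By (B), $P$-almost every point of $K^c$ lies in $S_k$. So $P$ has a Lebesgue density $f$ on $K^c$. There, (B.1) reads
$$X_jf=-(\Lambda_j+\operatorname{div}X_j)f\in L_{1,\mathrm{loc}}.$$
Apply the chain rule of A.1 to $\sqrt{f+\varepsilon}$ and let $\varepsilon\downarrow0$. With $u=\sqrt f$, dominated convergence gives $\mathcal X_ju=-\frac12\Lambda_ju$. This proves (iii) and the two formulas.

Conversely, assume (iii). By A.1, $\operatorname{div}(u^2X_j)=2u\,\mathcal X_ju$ on $K^c$. Put $\Lambda_j=-2\mathcal X_ju/u$ on $K^c\cap\{u>0\}$, and $\Lambda_j=0$ elsewhere. Then $\Lambda_j\in L_2(P)$, and (B.1) holds for $\varphi\in C_c^\infty(K^c)$. Lemma A.1 with $N=K$ extends it to all $\varphi$. ∎

**Proof of Corollary 4.3.** Through $x_0$ passes a submanifold $M$ of dimension $\dim L(x_0)$ to which all the $X_j$ are tangent. For analytic fields, this is the theorem of Nagano (1966). For a full group model, take a piece of the orbit.

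Let $P=u^2\,\mathrm{vol}_M$ with a normalized $u\in C_c^\infty(M)$. Then
$$\int X_j\varphi\,dP=-\int_M\varphi u\,(2X_ju+u\operatorname{div}_MX_j)\,d\mathrm{vol}_M,$$
so the information is finite by Cauchy–Schwarz. If $x_0\notin H$, this $P$ is singular. If $U\subset H$, part (B) gives a density on $U$. ∎

### B.4 Proofs of Section 6

In both settings of Section 6, $L_2$-differentiability implies finite information. Indeed, differentiating $\int\varphi\,dP_{\theta+h}=\int\varphi\circ T_h\,dP$ at $h=0$ gives (B.1). Only the reverse implication is at issue.

**Proof of Proposition 6.1.** For a fixed word $w=(j_1,\dots,j_n)$, define $\Phi_w$ as in B.2, now for all $t\in\mathbb R^n$. Telescoping the product of unitaries and using assertions 2 and 3 of Lemma B.2, we get
$$U_{\Phi_w(t,\cdot)}\sqrt P=\sqrt P+\tfrac12\sum_it_i\Lambda_{j_i}\sqrt P+o(|t|).\tag{B.8}$$

The logarithm of $e^{s\xi_i}e^{t\xi_j}e^{-s\xi_i}e^{-t\xi_j}$ equals $st\,\psi(s,t)$, where $\psi$ is smooth and $\psi(0,0)=[\xi_i,\xi_j]$. Substituting $s=\operatorname{sgn}(\beta)|\beta|^{1/2}$ and $t=|\beta|^{1/2}$ gives a $C^1$ curve $c_{ij}(\beta)$ with tangent $[\xi_i,\xi_j]$ at $0$. By hypothesis,
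$$\kappa(\alpha,\beta)=\prod_je^{\alpha_j\xi_j}\prod_{i<j}c_{ij}(\beta_{ij})$$
is a $C^1$ submersion at $0$. Hence
$$g(\theta+h)g(\theta)^{-1}=\Big(\prod_je^{h_j\xi_j}\Big)\kappa(\alpha,\beta)\qquad\text{with }|\alpha|+|\beta|=O(|h|^2).$$
So $T_h$ is given by a fixed word with times $O(|h|)$, in which the times belonging to $X_j$ sum to $h_j+O(|h|^2)$. Now apply (B.8). ∎

**Proof of Theorem 6.2.** Note that $K=\emptyset$. For compact $C$, let $\mathcal W(C)$ be the Banach space of those $v\in L_2(\lambda^k)$ which are supported in $C$ and satisfy
$$\|v\|_{\mathcal W}=\|v\|_2+\sum_j\|X_jv\|_2<\infty.$$
By Friedrichs' lemma, its elements are limits of smooth functions supported in a slightly larger compact set. We enlarge compact sets in this way without further comment. Put
$$U_hv=(v\circ T_h^{-1})\,|\det\partial_xT_h^{-1}|^{1/2}.$$
If $P=u^2\lambda^k$ with $u\ge0$, then $U_hu$ is the root density of $P_{\theta+h}$.

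Consider, for each $C$, the estimate
$$\|v\circ T_h-v\|_2\le c\,|h|\,\|v\|_{\mathcal W}\qquad(v\in\mathcal W(C),\ h\text{ small}).\tag{B.9}$$
The operator $U_h$ is unitary, and $\det\partial_xT_h=1+O(|h|)$ locally uniformly. So (B.9) is equivalent to the same bound for $\|U_hv-v\|_2$.

**(c) ⇒ (b).** The curve $\gamma(\sigma)=T_{\sigma ra}x$, $0\le\sigma\le1$, satisfies $\gamma'=rY_{a,\sigma r}(\gamma)$. Choose the coefficients in (c) with least Euclidean norm, so that they are bounded and measurable in $\sigma$. Then apply (N2), with a constant multiple of $r$ in place of $r$.

**(b) ⇒ (a).** Apply (N4) with $y=T_hx$ and integrate. This gives (B.9) for smooth $v$, and then for all $v$ by approximation. Therefore the operators
$$|h|^{-1}\Big(U_h-\mathrm{id}+\sum_jh_j\mathcal X_j\Big):\ \mathcal W(C)\to L_2$$
are uniformly bounded. They tend to $0$ on smooth functions by Taylor's formula, and hence on all of $\mathcal W(C)$.

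If $F$ has compact support and finite information, Theorem 4.2(C) gives $P=u^2\lambda^k$ with $u\in\mathcal W(C)$ and $-\mathcal X_ju=\frac12\Lambda_ju$. So the model is $L_2$-differentiable.

**(a) ⇒ (c).** *Step 1: a uniform estimate.* Let $v\in\mathcal W(C)$ be nonnegative with $\|v\|_2=1$. By Theorem 4.2(C), $P=v^2\lambda^k$ has finite information. So (a) gives $\|U_hv-v\|_2=O(|h|)$. By A.1, every element of $\mathcal W(C)$ is a difference of two nonnegative elements. The uniform boundedness principle now yields (B.9).

*Step 2: reduction to a determinant.* Take $n$ and $\nu$ as in A.2. For brackets $Z_2,\dots,Z_k$ of length at most $n$, put
$$\Delta=\big|\det\big(rY_{a,s}(x),\,r^{|Z_2|}Z_2(x),\dots,r^{|Z_k|}Z_k(x)\big)\big|.$$
It suffices to prove
$$\Delta\le c\,|B(x,r)|\tag{B.10}$$
for small $r$, uniformly in $x\in C$, $|a|=1$ and $0\le s\le r$. Indeed, (c) then follows from Cramer's rule in the basis attaining the maximum in (N1). By (N1), we may assume $\Delta\ge r^\nu$.

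For $v\in[-2,2]^k$, define
$$\Psi(v,\cdot)=\exp(v_kr^{|Z_k|}Z_k)\circ\dots\circ\exp(v_2r^{|Z_2|}Z_2)\circ T_{(s+v_1r)a}\circ T_{sa}^{-1}.$$
Then $|\det\partial_v\Psi(0,x)|=\Delta$.

Let $R=Mr$. The constant $M\ge1$ will be fixed in Step 4, and $r$ is taken small depending on $M$. Let $\mathcal E:(-1,1)^k\to B(x,R)$ be the map of (N3) for the radius $R$.

*Step 3: most points move little.* Each factor $S$ of $\Psi(v,\cdot)$ satisfies
$$\|f\circ S-f\|_2\le cr\|f\|_{\mathcal W},$$
where supports and norms are taken in fixed compact neighbourhoods of $C$. For the two factors involving $T$, this follows from (B.9) and a change of variables. For the exponentials, it follows from (N2) and (N4). All the Jacobians are close to $1$, so telescoping gives the same bound for $\Psi(v,\cdot)$.

Take $f=(2R-d(x,\cdot))^+$. By (N5) and doubling, $\|f\|_{\mathcal W}^2\le c|B(x,R)|$. If $y\in B(x,R)$ and $\Psi(v,y)\notin B(x,2R)$, then $|f(\Psi(v,y))-f(y)|\ge R$. For each $v$, such points $y$ therefore have measure at most $cM^{-2}|B(x,R)|$. By (N3),
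$$\lambda^{2k}\big\{(v,w)\in(-1,1)^{2k}:\ \Psi(v,\mathcal E(w))\notin B(x,2R)\big\}\le c_1M^{-2},\tag{B.11}$$
with $c_1$ independent of $M$.

*Step 4: the Jacobian is often large.* Put $J(v,w)=\det\partial_v\Psi(v,\mathcal E(w))$. Each variable enters a smooth function after multiplication by a factor of size at most $R$. So the derivatives of $J$ of order $2\nu+1$ are $O(R^{2\nu+1})$. For fixed $M$, this is $o(r^\nu)$.

Thus, for small $r$, $J$ differs by at most $\Delta/4$ from its Taylor polynomial $\pi$ of degree $2\nu$ at $0$, and $|\pi(0)|=\Delta$. For polynomials of this degree, $\sup|\nabla\pi|\le c\sup|\pi|$ on the cube. Near a maximum point of $|\pi|$ there is hence a set of measure $c_2=c_2(k,\nu)>0$ on which $|\pi|\ge\Delta/2$. On that set, $|J|\ge\Delta/4$.

Fix $M$ with $c_1M^{-2}\le c_2/2$. By (B.11) and Fubini, there are a point $w$ and a set $V\subset(-1,1)^k$ with $\lambda^k(V)\ge2^{-k-1}c_2$, such that $\psi=\Psi(\cdot,\mathcal E(w))$ satisfies
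$$|\det\psi'|\ge\Delta/4\ \text{ on }V,\qquad\psi(V)\subset B(x,2R).\tag{B.12}$$

*Step 5: bounded multiplicity.* Put $\delta=r^\nu/4$. The derivatives of $\psi$ of order $i\ge1$ are $O(r^i)$. For small $r$, we thus have $\|\psi'\|\le1$ and $\|\psi''\|\le1$ on $[-2,2]^k$. Moreover, the Taylor polynomial $\Pi$ of $\psi$ of degree $2\nu$ satisfies $\|\Pi-\psi\|_{C^1}\le\delta^2/8$ there.

Let $v_0\in V$ and $\psi(v_0)=z$. By (B.12), the least singular value of $\psi'(v_0)$ is at least $\delta$. By Taylor's formula, every other solution of $\psi=z$ is at distance at least $2\delta$ from $v_0$.

On the closed ball of radius $\delta/4$ about $v_0$, the map
$$v\mapsto v-\psi'(v_0)^{-1}(\Pi(v)-z)$$
has derivative of norm at most $\frac12$, and it moves $v_0$ by at most $\delta/8$. So it has a fixed point. This is a solution of $\Pi=z$ at which $\Pi'$ is invertible.

The balls belonging to different $v_0$ are disjoint. By Bézout's theorem, $\Pi=z$ has at most $(2\nu)^k$ nondegenerate solutions. Hence $\psi$ is at most $(2\nu)^k$-to-one on $V$. The area formula and (B.12) give
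$$2^{-k-3}c_2\,\Delta\le\int_V|\det\psi'|\,d\lambda^k\le(2\nu)^k\,|B(x,2Mr)|.$$
Since $M$ is fixed, doubling yields (B.10). ∎

**Proof of Corollary 6.3.** For $0\le s\le r$, we have $rY_{a,s}=rX_a+O(r^2)$, locally uniformly. This gives (c) if the brackets of length at most two span.

Otherwise, let $\xi$ annihilate their span at $x_0$, with $\xi^\top e\ne0$. The modified family has
$$\tilde Y_{a,s}(x)=Y_{a,s}(x-s^2e)+2se.$$
If both families satisfied (c), then $r\,\xi^\top(\tilde Y_{a,r}-Y_{a,r})(x_0)$ would be $O(r^3)$. But it equals $2r^2\xi^\top e+O(r^3)$. ∎

## References

Alberti, G., Massaccesi, A., Stepanov, E. (2019). On the geometric structure of currents tangent to smooth distributions. arXiv:1907.07456.

Balogh, Z. M. (2003). Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.* 564.

Bogachev, V. I. (2010). *Differentiable Measures and the Malliavin Calculus.* Amer. Math. Soc.

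Calcaterra, C., Boldt, A. (2008). Lipschitz flow-box theorem. *J. Math. Anal. Appl.* 338.

Christ, M. (1998). Convolution, curvature, and combinatorics: a case study. *Internat. Math. Res. Notices.*

De Philippis, G., Gervani, A., Massaccesi, A., Vittone, D. (2026). $\mathscr A$-free measures and the rank-one theorem in Carnot groups. arXiv:2609.25895.

De Philippis, G., Marchese, A., Merlo, A., Pinamonti, A., Rindler, F. (2022). On the converse of Pansu's theorem. arXiv:2211.06081.

De Philippis, G., Rindler, F. (2016). On the structure of $\mathscr A$-free measures and applications. *Ann. of Math.* 184.

DiPerna, R. J., Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.

Garofalo, N., Nhieu, D.-M. (1998). Lipschitz continuity, global smooth approximations and extension theorems for Sobolev functions in Carnot–Carathéodory spaces. *J. Anal. Math.* 74.

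Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.*, Vol. 1.

Hajłasz, P., Koskela, P. (2000). Sobolev met Poincaré. *Mem. Amer. Math. Soc.* 145.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.* 119.

Huber, P. J. (1981). *Robust Statistics.* Wiley.

Jerison, D. (1986). The Poincaré inequality for vector fields satisfying Hörmander's condition. *Duke Math. J.* 53.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18.

Nagel, A., Stein, E. M., Wainger, S. (1985). Balls and metrics defined by vector fields I: Basic properties. *Acta Math.* 155.

Rampazzo, F., Sussmann, H. J. (2007). Commutators of flow maps of nonsmooth vector fields. *J. Differential Equations* 232.

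Rothschild, L. P., Stein, E. M. (1976). Hypoelliptic differential operators and nilpotent groups. *Acta Math.* 137.

[R] Ruckdeschel, P. (2010). Fisher information in group-type models. arXiv:1005.1027.

Ruckdeschel, P., Rieder, H. (2010). Fisher information of scale. arXiv:1005.0983.

Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180.

Tao, T., Wright, J. (2003). $L^p$ improving bounds for averages along curves. *J. Amer. Math. Soc.* 16.
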